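\documentclass[letterpaper,12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\floatname{algorithm}{Distributed Algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\arcs}{\mathcal{A}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\cn}{\bar{\mathcal{N}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Per-Node Cost of Partitioned Optimization:\\ Tight Lower Bounds and\\ Self-Triggered Dual Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
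We study how many local minimizations per node are needed to solve a partitioned convex program to mean-square accuracy $\eps$ per node. We assume degree at most $\Delta$, $1$-strongly convex local costs that vary by at most $F\ge4(\Delta+1)$, and constraint sets of unit radius with a common Slater margin $\delta<1-2/\Delta$. We prove two tight results. (i)~With a small constant step-size, the synchronous and asynchronous dual decomposition algorithms of Notarnicola, Carli and Notarstefano have worst-case cost $\Theta(\eps^{-\kappa})$, where $\kappa=\ln(\Delta-1)/\artanh(\delta)-1$. This exponent is unbounded as $\delta\to0$, and no choice of bounded step-sizes and data-independent timers reduces it. (ii)~For small $\eps$ and unrestricted state dimension, the optimal cost is $\Theta(F/(\delta\sqrt\eps))$ on every network, with constants depending only on $\Delta$. The lower bound covers all randomized, centralized algorithms that access the data through local minimizations. It is attained by an asynchronous distributed algorithm whose timers adapt to the local state. This algorithm uses the elapsed time and does not cap the wake-up rates.
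\end{abstract}

\section{Introduction}

In a partitioned optimization problem every node of a network owns one block of the decision variable, and its cost and constraints involve only the blocks of its neighborhood. Notarnicola, Carli and Notarstefano~\cite{ncs} proposed two dual decomposition algorithms for this set-up: the synchronous PDD, and AsynPDD, which is driven by identical exponential timers. On a graph of bounded degree, the memory of a node and the effort of one update do not depend on the network size $n$. The total effort also depends on the number of updates, which is not quantified in~\cite{ncs}. Moreover, that paper leaves open the use of more general timers. In this paper we determine the number of updates per node, and we show that the two questions are closely linked.

Two lines of earlier work are relevant: complexity bounds for network optimization, and coordinate methods.

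A Slater point bounds the $\ell_1$ norm of the optimal multipliers, see, e.g.,~\cite{nedic}. Rates of dual gradient and fast dual gradient methods~\cite{beck} involve instead their Euclidean norm. Lower bounds for affinely constrained problems are given in~\cite{ouyang} in terms of the norms of a primal-dual solution, and in~\cite{yarmoshik} in terms of global condition numbers. Lower bounds for sums of functions accessed by proximal oracles are proved in~\cite{woodworth}. The works~\cite{rebeschini,brown} obtain size-independent estimates for equality constraints under spectral conditions.

Accelerated randomized coordinate methods~\cite{nesterov,allenzhu} reach accuracy $\eps$ in $O(\eps^{-1/2})$ passes, with a constant given by a Euclidean distance to the solution. A version driven by Poisson timers is developed in~\cite{even}. We will see that, for partitioned problems, this distance per node is unbounded even under a uniform Slater margin. The greedy Gauss--Southwell rule has guarantees in the $\ell_1$ norm~\cite{dhillon,nutini}, which yield a size-independent cost of order $1/\eps$. The accelerated greedy methods that we know of either retain, in general, the guarantee of the randomized method~\cite{lu}, or use the full gradient at each step~\cite{song}. Event-triggered communication for network utility maximization is studied in~\cite{wan}.

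Our contributions concern problems of degree at most $\Delta$ whose $1$-strongly convex local costs vary by at most $F$, and whose constraints have a relative Slater margin $\delta<1-2/\Delta$. Section~\ref{sec:setup} gives the precise assumptions.

First, we find the exact worst-case exponent of the algorithms in~\cite{ncs}. With a small constant step-size they need
\[
\Theta(\eps^{-\kappa}) \text{ updates per node},\qquad \kappa=\frac{\ln(\Delta-1)}{\artanh\delta}-1 .
\]
For instance, $\kappa\approx5.9$ when $\Delta=3$ and $\delta=0.1$. The lower bound uses quadratic programs with scalar states. It holds for all bounded step-sizes and all timers that are independent of the problem data, even timers tuned to the graph.

Second, we prove that for small $\eps$, on every network, any algorithm based on local minimizations needs $\Omega(F/(\delta\sqrt\eps))$ of them per node. Central coordination, randomization and proximal terms are allowed. Here the state dimension is polynomial in $F/(\delta\eps)$.

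Third, we attain this bound with a distributed algorithm that solves the same local problems as AsynPDD and has the same order of memory. Its timers adapt to the local state. To our knowledge, it is the first method whose cost per node is $O(\eps^{-1/2})$ uniformly in $n$ on this class. Its cost is of the order of the square root of the bound given by the greedy rule.

The second lower bound adapts the hidden-chain construction of Woodworth and Srebro~\cite{woodworth} to constraints with a prescribed margin. The algorithm takes from~\cite{even} the combination of a continuous flow with random jumps, and the form of the Lyapunov argument. The new ingredients are a barrier potential and state-dependent rates, matched so that one Lyapunov function controls both the error and the work through the $\ell_1$ norm of the multipliers.

Section~\ref{sec:setup} introduces the problem class and its dual. Section~\ref{sec:fixed} treats data-independent timers. Section~\ref{sec:optimal} presents the self-triggered algorithm and the matching lower bound.

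\section{Problem Set-up and Dual Formulation}\label{sec:setup}

\subsection{Problem Set-up}

Throughout the paper we fix parameters
\[
\Delta\ge3,\qquad L:=\Delta+1,\qquad 0<\delta<1-2/\Delta,\qquad F\ge4L,
\]
with $\Delta$ an integer. A \emph{network} is a connected undirected graph $\GG$ on $n\ge2$ nodes with degrees $d_i\le\Delta$. Let $\nbrs_i$ be the set of neighbors of $i$, and let $\cn_i=\nbrs_i\cup\{i\}$. Node $i$ has a state $x_i\in\real^{m_i}$. As in~\cite{ncs}, the problem is
\begin{equation}\label{eq:problem}
\min_x\ \sum_{i=1}^n f_i\big(\{x_j\}_{j\in\cn_i}\big)\qquad\text{subj.\ to}\quad \{x_j\}_{j\in\cn_i}\in X_i,\quad i=1,\dots,n.
\end{equation}
Norms are Euclidean, and $\mathbb B(x,r)$ is the closed ball of center $x$ and radius $r$.

\begin{assumption}[Uniform Slater margin]\label{ass:slater}
The sets $X_i$ are convex and compact, and there is a point $\bar x$ such that, for all $i$,
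\[
\prod_{j\in\cn_i}\mathbb B(\bar x_j,\delta)\subseteq X_i\subseteq\prod_{j\in\cn_i}\mathbb B(\bar x_j,1).
\]
\end{assumption}

\begin{assumption}\label{ass:cost}
Each $f_i$ is real-valued and $1$-strongly convex, and $\max_{X_i}f_i-\min_{X_i}f_i\le F$.
\end{assumption}

We call such problems \emph{admissible}. The unit radius and unit modulus are normalizations, and $\bar x$ is not given to the algorithms. Admissible problems satisfy the assumptions of~\cite{ncs}. Unlike those assumptions, ours exclude equality constraints. We denote by $x^\star$ the solution and by $f^\star$ the optimal cost.

A \emph{local minimization} at node $i$ returns the minimizer and the minimum of $f_i+h$ over $X_i$, where $h$ is a real-valued convex function chosen by the algorithm. Dual decomposition uses linear $h$, and ADMM uses quadratic $h$. The \emph{cost} of an algorithm is its expected total number of local minimizations divided by $n$. Its output $\hat x$ is \emph{$\eps$-accurate} if $\E\|\hat x-x^\star\|^2\le\eps n$.

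\subsection{Dual Formulation}

Node $i$ holds copies $y^{(i)}=\{x_j^{(i)}\}_{j\in\cn_i}\in X_i$. Let $y\in X:=\prod_iX_i$ stack all the copies. Let $\arcs$ be the set of \emph{arcs}, that is, ordered pairs of neighbors, so that $n\le|\arcs|\le\Delta n$. Let $\arcs_i$ be the set of arcs having $i$ as one of their endpoints. For $e=(i,j)$ set $(Ay)_e=x_j^{(i)}-x_j^{(j)}$. The matrix $A^\top A$ is a direct sum of Laplacians of stars, hence $\|A\|^2\le L$. Define
\[
\LL(y,\lambda)=\sum_if_i(y^{(i)})+\ip{\lambda}{Ay},\qquad q(\lambda)=\min_{y\in X}\LL(y,\lambda),\qquad \gap(\lambda)=f^\star-q(\lambda).
\]
Let $y(\lambda)$ be the minimizer, and let $x(\lambda)$ collect its blocks $x_i^{(i)}$. The vector $y^{(i)}(\lambda)$ is obtained by one local minimization. It is a $1$-Lipschitz function of the price vector $(A^\top\lambda)^{(i)}$. The function $q$ is concave with gradient $g(\lambda)=Ay(\lambda)$, and $\|g_e(\lambda)\|\le2$ for every arc. Strong convexity gives
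\begin{align}
\LL(y,\lambda)&\ge q(\lambda)+\tfrac12\|y-y(\lambda)\|^2,\qquad y\in X,\label{eq:growth}\\
q(\lambda+d)&\ge q(\lambda)+\ip{g(\lambda)}{d}-\tfrac12\|A^\top d\|^2.\label{eq:smooth}
\end{align}
Take the copies of $x^\star$ in~\eqref{eq:growth} and $d=g(\lambda)/L$ in~\eqref{eq:smooth}. By weak duality,
\begin{equation}\label{eq:errors}
\|x(\lambda)-x^\star\|^2\le2\gap(\lambda),\qquad\|g(\lambda)\|^2\le2L\gap(\lambda).
\end{equation}
Assumption~\ref{ass:cost} gives $\gap(0)\le nF$. Evaluating $\LL$ at $x_j^{(j)}=\bar x_j$ and $x_j^{(i)}=\bar x_j-\delta\lambda_{(i,j)}/\|\lambda_{(i,j)}\|$, with $0/0=0$, gives the usual Slater estimate
\begin{equation}\label{eq:l1}
\delta\sum_{e}\|\lambda_e\|\le nF+\gap(\lambda).
\end{equation}
Thus $q$ has a maximizer $\lambda^\star$. Since $Ay(\lambda^\star)=0$, we have $x(\lambda^\star)=x^\star$ and $\gap(\lambda^\star)=0$.

The multipliers of~\cite{ncs} enter the local problems only through the differences $\lambda_{(i,j)}=\lambda_j^{(i,j)}-\lambda_j^{(j,i)}$. In these variables, an \emph{update} of node $i$ is
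\begin{equation}\label{eq:update}
\lambda_e\leftarrow\lambda_e+\alpha_i\,g_e(\lambda),\qquad e\in\arcs_i,
\end{equation}
where increments of simultaneous updates add up. In PDD all nodes update at every iteration. In AsynPDD they update at the points of independent Poisson processes, which we take of unit rate. We always start from $\lambda=0$. An update entails between $1$ and $L$ local minimizations. By~\eqref{eq:smooth}, $q$ never decreases if all step-sizes lie in $[0,1/(2L)]$.

\section{Dual Decomposition with Data-Independent Timers}\label{sec:fixed}

We use the constants
\[
\rho=\frac{1-\delta}{1+\delta},\qquad K=\frac{2\delta}{1-\delta},\qquad B=(\Delta-1)^2,\qquad\gamma=\frac{\artanh\delta}{\ln(\Delta-1)},\qquad p=\frac1{1-\gamma}.
\]
Note that $\rho=B^{-\gamma}$, $B=(\rho B)^p$ and $\kappa=1/(p-1)$. The condition $\delta<1-2/\Delta$ is equivalent to $\gamma<1/2$. Hence $1<p<2$, and also $K\le\Delta\delta$.

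\subsection{Lower Bound}

The hard problems rest on an amplification effect. The margin allows a constraint to transmit a fraction $\rho$ of a price over two hops, while the network branches by a factor $B$ over the same distance. Bounded costs at the leaves of a tree of depth $2h$ therefore act as a penalty of weight $(\rho B)^h$ at its root.

We build a tree $\TT_\ell$ from a complete binary tree with $\ell\ge3$ vertices and root $o$, called the \emph{skeleton}. For a skeleton vertex $a\ne o$, let $a'$ be its parent and $\ell_a$ the number of its descendants, including $a$. Let $h_a\ge0$ be the least integer with
\begin{equation}\label{eq:depth}
(\rho B)^{h_a}\ge LK\ell_a.
\end{equation}
Subdivide the edge $\{a,a'\}$ by a \emph{connector}. Join the connector to the root $o_a$ of a new complete $(\Delta-1)$-ary tree of depth $2h_a$, the \emph{amplifier} of $a$. Its \emph{leaves} are its $B^{h_a}$ vertices of depth $2h_a$.

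The tree $\TT_\ell$ has degree at most $\Delta$. The amplifier of $a$ has at most $2B^{h_a}=2(\rho B)^{ph_a}=O(\ell_a^p)$ vertices. Level $k$ of the skeleton has $2^k$ vertices, each with $\ell_a\le2^{-k}\ell$. Since $p>1$, summing over the levels gives
\begin{equation}\label{eq:size}
|\TT_\ell|\le C_0\,\ell^p,\qquad C_0=C_0(\Delta,\delta).
\end{equation}

A \emph{data-independent schedule} is a random finite sequence of sets of nodes, whose law may depend on $\GG$ but not on the $f_i$ and $X_i$. At each step the nodes of the current set perform~\eqref{eq:update}. This covers PDD and AsynPDD, as well as timers with unequal rates, arbitrary distributions and arbitrary correlations.

\begin{theorem}\label{thm:fixed-lower}
For every $\bar\alpha>0$ there is $c=c(\Delta,\delta,\bar\alpha)>0$ such that, for every $t\ge1$, some network has the following property. For each data-independent schedule with at most $nt$ updates in expectation, there is an admissible quadratic program with scalar states on which, for any step-sizes in $[0,\bar\alpha]$, the final iterate satisfies
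\[
\E\gap(\lambda)\ge c\,n\,t^{1-p}.
\]
If $\bar\alpha\le1/(2L)$, then also $\E\|x(\lambda)-x^\star\|^2\ge c\,n\,t^{1-p}$.
\end{theorem}

\begin{proof}
We (i) define and solve a problem on any network tiled by copies of $\TT_\ell$, (ii) bound the error in terms of the multipliers at the roots, and (iii) place the roots where the schedule makes few updates.

(i) Let the nodes of $\GG$ be partitioned into $J$ subgraphs isomorphic to $\TT_\ell$. Further edges are allowed. Write $z_j=1-x_j$ and set
\[
f_i=\tfrac12\sum_{j\in\cn_i}z_j^2+\begin{cases}z_i&\text{if $i$ is a leaf of an amplifier,}\\0&\text{otherwise.}\end{cases}
\]
The set $X_i$ is given by $z_j\in[0,2]$, $j\in\cn_i$, together with
\begin{itemize}
\item $z_o\ge b:=1-\delta$, if $i$ is the root $o$ of a skeleton;
\item $z_a+Kz_{o_a}\ge z_{a'}$, if $i$ is the connector of $a$;
\item $z_k\ge\rho z_j$ for all children $k$ of $i$, if $i$ has odd depth in an amplifier and parent $j$.
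\end{itemize}
Since $1-\delta=\rho(1+\delta)$ and $(1+K)(1-\delta)=1+\delta$, these inequalities hold whenever all $|x_j|\le\delta$. The costs vary by at most $2L+2\le F$. Hence the problem is admissible with $\bar x=0$.

We claim that the solution is $z^\star=b$ on the skeleton vertices and $z^\star=0$ elsewhere. This point is feasible, and the total cost is $\sum_j\frac{d_j+1}2z_j^2+\sum_{\text{leaves}}z_j$. Let $z$ be feasible and let $j$ be a skeleton vertex. Then $z_j\ge b-K\sum_az_{o_a}$, where $a\ne o$ runs over the skeleton vertices on the path from $o$ to $j$. Therefore
\[
\tfrac{d_j+1}2(z_j^2-b^2)\ge(d_j+1)\,b\,(z_j-b)\ge-LK\sum_az_{o_a}.
\]
Summing over $j$, the skeleton vertices save at most $LK\sum_a\ell_az_{o_a}$ with respect to $z^\star$. The leaves of the amplifier of $a$ cost at least $(\rho B)^{h_a}z_{o_a}$, and the remaining terms are nonnegative. The claim follows from~\eqref{eq:depth}.

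(ii) In $y(0)$ every copy has $z=0$, except that the copy of $z_o$ held by a skeleton root $o$ equals $b$. Hence
\[
D:=\|x^\star-x(0)\|^2=J(\ell-1)b^2.
\]
Moreover, $g_e(0)=b$ if $e=(i,o)$ for a skeleton root $o$, and $g_e(0)=0$ otherwise. Let $R(\lambda)$ be the sum of $|\lambda_e|$ over the former arcs. By~\eqref{eq:growth},
\begin{equation}\label{eq:stuck}
q(\lambda)+\tfrac12\|y(\lambda)-y(0)\|^2\le\LL(y(0),\lambda)\le q(0)+R(\lambda).
\end{equation}
Since $\gap(0)\ge D/2$ by~\eqref{eq:errors}, every $\lambda$ satisfies
\begin{equation}\label{eq:dual-lb}
\gap(\lambda)\ge D/2-R(\lambda).
\end{equation}
If $q(\lambda)\ge q(0)$, then~\eqref{eq:stuck} also gives
\begin{equation}\label{eq:primal-lb}
\|x(\lambda)-x^\star\|^2\ge D/2-\|x(\lambda)-x(0)\|^2\ge D/2-2R(\lambda).
\end{equation}

(iii) Take the smallest skeleton with $(\ell-1)b^2\ge32\bar\alpha\Delta t$, so that $\ell=O(t)$. We use a standard covering construction. Color the edges of $\TT_\ell$ properly with at most $\Delta$ colors. For each color $k$ in use, let $\sigma_k$ be the permutation of the vertices that swaps the endpoints of every edge of color $k$ and fixes all other vertices. The nodes of $\GG$ are the elements $\pi$ of the group generated by the $\sigma_k$, and its edges are the pairs $\{\pi,\sigma_k\pi\}$. This graph is connected and has degree at most $\Delta$.

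Fix a vertex $w$ of $\TT_\ell$ and give node $\pi$ the role $\pi(w)$. Keep the edge $\{\pi,\sigma_k\pi\}$ when an edge of color $k$ meets $\pi(w)$. The role map is then a covering of the tree $\TT_\ell$ by the kept graph. Its components are thus $J=n/|\TT_\ell|$ copies of $\TT_\ell$, and part (i) defines a problem on $\GG$ for each $w$.

Let $N_i$ be the number of updates of node $i$. Its law does not depend on $w$, and $|\lambda_{(i,j)}|\le2\bar\alpha(N_i+N_j)$. Each node has the role $o$ for exactly one $w$. Averaging over $w$, we find one $w$ for which
\[
\E R(\lambda)\le\frac{2\bar\alpha}{|\TT_\ell|}\sum_{(i,j)\in\arcs}\E(N_i+N_j)\le4\bar\alpha\Delta Jt\le D/8.
\]
The right-hand sides of~\eqref{eq:dual-lb} and~\eqref{eq:primal-lb} then have mean at least $D/4$. By~\eqref{eq:size}, $D/n\ge(\ell-1)b^2/(C_0\ell^p)=\Omega(t^{1-p})$. Finally, $q(\lambda)\ge q(0)$ holds when $\bar\alpha\le1/(2L)$.
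\end{proof}

\begin{remark}[Momentum alone does not suffice]\label{rem:momentum}
Take $\GG=\TT_\ell$ and fix $\nu>0$. By~\eqref{eq:dual-lb}, any method with $\E|\lambda_e|=O(t^\nu)$, uniformly over arcs and admissible problems, has $\E\gap(\lambda)/n=\Omega(t^{-\nu(p-1)})$ on a tree with $O(t^{\nu p})$ nodes. For PDD and AsynPDD we have $\nu=1$, so trees of polynomial size suffice. In Nesterov's fast gradient method with step-size $1/L$, each increment is a gradient divided by $L$ plus the previous increment times a factor in $[0,1]$. Hence $\nu=2$, and a gap of $\eps n$ takes $\Omega(\eps^{-\kappa/2})$ iterations.
\end{remark}

\subsection{Matching Upper Bound}

The next result shows that no admissible problem amplifies prices more than the trees above, so that the exponent in Theorem~\ref{thm:fixed-lower} is exact.

\begin{theorem}\label{thm:fixed-upper}
Let Assumptions~\ref{ass:slater} and~\ref{ass:cost} hold, and let $\alpha_i=\alpha\in(0,1/(2L)]$ for all $i$. After $t\ge1$ iterations of PDD, or at time $t\ge1$ of AsynPDD,
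\[
\tfrac12\E\|x(\lambda(t))-x^\star\|^2\le\E\gap(\lambda(t))\le C\,n\,t^{1-p},\qquad C=C(\Delta,\delta,F,\alpha).
\]
\end{theorem}

\begin{proof}
We first bound the tail of the optimal multipliers, and then compare the iterates with a truncation of $\lambda^\star$.

For $j\in\cn_i$, let $\pi_{ij}$ be the block of $A^\top\lambda^\star$ that multiplies $x_j^{(i)}$. Then $\pi_{ij}=\lambda^\star_{(i,j)}$ for $j\ne i$, and $\sum_{i\in\cn_j}\pi_{ij}=0$. Put $\theta_{ij}=\ip{\pi_{ij}}{x_j^\star-\bar x_j}$, so that $|\theta_{ij}|\le\|\pi_{ij}\|$ and $\sum_{i\in\cn_j}\theta_{ij}=0$. Compare the local minimizer at $\lambda^\star$ with the point $\{\bar x_j-\delta\pi_{ij}/\|\pi_{ij}\|\}_{j\in\cn_i}$ of $X_i$. This gives
\begin{equation}\label{eq:local-slater}
\sum_{j\in\cn_i}\big(\theta_{ij}+\delta\|\pi_{ij}\|\big)\le F.
\end{equation}

Let $M=M(r)$ be the number of arcs with $\|\lambda_e^\star\|>r>0$. Suppose $M\ge1$, and let $U$ be the set of their endpoints. Define
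\[
c_i=\rho^{\operatorname{dist}(i,U)/2}=(\Delta-1)^{-\gamma\operatorname{dist}(i,U)},\qquad\chi_j=\sqrt{1-\delta^2}\,c_j.
\]
For $j\in\cn_i$ we have $c_j/c_i\in[\rho^{1/2},\rho^{-1/2}]$, that is, $|c_i-\chi_j|\le\delta c_i$. Multiply~\eqref{eq:local-slater} by $c_i$, sum over $i$, and subtract $\sum_{i,j}\chi_j\theta_{ij}=0$. We obtain
\[
\sum_i\sum_{j\in\cn_i}\big(\delta c_i-|c_i-\chi_j|\big)\|\pi_{ij}\|\le F\sum_ic_i.
\]
All coefficients on the left are nonnegative. For $i,j\in U$ they equal $\delta':=\delta-1+\sqrt{1-\delta^2}>0$.

At most $3|U|(\Delta-1)^d\le6M(\Delta-1)^d$ nodes lie within distance $d$ of $U$. Hence the $k$-th closest node has $c_i\le(6M/k)^\gamma$. Summing over $k\le n$ gives $\delta'rM\le Fp\,(6M)^\gamma n^{1-\gamma}$, that is,
\begin{equation}\label{eq:tail}
M(r)\le n\,(6^\gamma pF/\delta')^p\,r^{-p}.
\end{equation}

Let $\mu_e=\lambda_e^\star$ if $\|\lambda_e^\star\|\le t$, and $\mu_e=0$ otherwise. Using~\eqref{eq:tail}, $1<p<2$ and $\|g_e\|\le2$, we get
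\[
\|\mu\|^2\le\int_0^t2rM(r)\,dr=O(nt^{2-p}),\qquad\gap(\mu)\le2tM(t)+2\int_t^\infty M(r)\,dr=O(nt^{1-p}).
\]
Consider $W=\|\lambda-\mu\|^2+4\alpha\gap(\lambda)$. An iteration of PDD adds $2\alpha g$ to $\lambda$ and, by~\eqref{eq:smooth}, raises $q$ by at least $\alpha\|g\|^2$. The increment of $W$ is therefore at most
\[
4\alpha\ip{g}{\lambda-\mu}\le-4\alpha\big(q(\mu)-q(\lambda)\big).
\]
In AsynPDD, an update of node $i$ raises $q$ by at least $\frac\alpha2\sum_{e\in\arcs_i}\|g_e\|^2$. The increment of $W$ is then at most $2\alpha\sum_{e\in\arcs_i}\ip{g_e}{\lambda_e-\mu_e}$. Each arc has two endpoints, so the displayed bound also holds for the expected rate of change of $W$. Summing or integrating, and using the monotonicity of $q$,
\[
4\alpha t\big(q(\mu)-\E q(\lambda(t))\big)\le\|\mu\|^2+4\alpha nF.
\]
Thus $\E\gap(\lambda(t))=O(nt^{1-p})$. The primal estimate is~\eqref{eq:errors}.
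\end{proof}

\section{Self-Triggered Dual Decomposition and Its Optimality}\label{sec:optimal}

\subsection{The Self-Triggered Distributed Algorithm}

In the problems above, a few arcs need very large multipliers, and a data-independent schedule cannot know which ones. We now let each arc set the rate of its own timer.

The nodes know $F$ and $\delta$ and can read the elapsed time $\tau$, which starts at $\tau_0$, where
\[
\beta=F/\delta,\qquad\tau_0=\beta/\sqrt F\ge1.
\]
Computations and messages are treated as instantaneous. Both endpoints of an arc $e$ store $\lambda_e$ and a vector $s_e$ of the same dimension, with $\|s_e\|<1$. With the barrier $\varphi(s)=(1-\|s\|^2)^{-2}$, set
\[
u_e=(1-\|s_e\|^2)^{-1}\ge1,\qquad v_e=\beta\nabla\varphi(s_e)=4\beta u_e^3s_e.
\]
Between two firings of the timer of $e$, the vector $s_e$ is constant and $\dot\lambda_e=\frac2\tau(v_e-\lambda_e)$. This flow is evaluated only when needed, through
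\begin{equation}\label{eq:flow}
\lambda_e(\tau)-v_e=(\tau'/\tau)^2\big(\lambda_e(\tau')-v_e\big),\qquad\tau'\le\tau.
\end{equation}
Node $i$ also stores its latest local minimizer $\hat y^{(i)}$ and a number $\omega_i\ge1$. The timer of $e=(i,j)$, run by node $i$, fires with intensity
\begin{equation}\label{eq:rate}
r_e=8u_e\Big(7u_e+\frac\tau\beta\|(A\hat y)_e\|+2\omega_i+2\omega_j\Big).
\end{equation}
The intensity involves only stored and received values. An idle node therefore performs no minimization.

\begin{algorithm}[H]
\caption{Self-triggered dual decomposition, node $i$}\label{alg:st}
\noindent\textbf{Processor states:} $\hat y^{(i)}$, $\omega_i$, a deadline, and $\{\lambda_e,s_e\}_{e\in\arcs_i}$.

\noindent\textbf{Initialization:} at $\tau=\tau_0$, set $\lambda_e=s_e=0$ and go to \texttt{REFRESH}.

\smallskip
\noindent\texttt{REFRESH:} compute and send to the neighbors
\[
\hat y^{(i)}=y^{(i)}(\lambda),\qquad\omega_i=\Big(1+\frac1\beta\sum_{e\in\arcs_i}\|v_e-\lambda_e\|\Big)^{1/3}.
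\]
Set the deadline to $\tau+\omega_i^{-2}$ and go to \texttt{IDLE}.

\smallskip
\noindent\texttt{IDLE:} if the deadline is reached, go to \texttt{REFRESH}. If an arc $e\in\arcs_i$ fires, go to \texttt{AWAKE}.

\smallskip
\noindent\texttt{AWAKE:} compute $y^{(i)}(\lambda)$ and obtain $g_e=g_e(\lambda)$ by an exchange with the other endpoint of $e$. With $r_e$ the intensity just before the firing, set
\[
\lambda_e^+=\lambda_e+\tfrac12g_e,\qquad s_e^+=s_e+\frac{2\tau}{\beta r_e}\,g_e,
\]
and go to \texttt{REFRESH}.
\end{algorithm}

The exponent of the barrier is chosen for the following reason. Stability requires a rate of the order of the square root of the curvature of the barrier. For $\varphi$ this square root is of the order of $\varphi$ itself, so a bound on the Lyapunov function is also a bound on the total rate.

\begin{theorem}\label{thm:st}
Let Assumptions~\ref{ass:slater} and~\ref{ass:cost} hold. Distributed Algorithm~\ref{alg:st} is almost surely well defined at all times. For every $\tau\ge\tau_0$,
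\[
\E\gap(\lambda(\tau))\le(\Delta+2)\,n\beta^2/\tau^2,
\]
and the expected number of local minimizations up to time $\tau$ is at most $Cn\tau$, where $C$ depends only on $\Delta$. In particular, for $0<\eps\le F$, the output $x(\lambda(\tau))$ at $\tau=\beta\sqrt{2(\Delta+2)/\eps}$ is $\eps$-accurate and has cost $O(F/(\delta\sqrt\eps))$, with a constant depending only on $\Delta$.
\end{theorem}

\begin{proof}
Write $g=g(\lambda(\tau))$ and define
\[
V=\tau^2\gap(\lambda)+\beta^2\sum_eu_e^2+\beta\sum_e\big(\|\lambda_e^\star\|-\ip{\lambda_e^\star}{s_e}\big).
\]
All three terms are nonnegative. By $\gap(0)\le nF$ and~\eqref{eq:l1}, $V(\tau_0)\le(\Delta+2)n\beta^2$. We show that (i) the jumps of $s_e$ are small, (ii) $V$ has nonpositive drift, and (iii) $V$ dominates the rate of work. Then (iv) we take expectations.

(i) Let $\tau'\le\tau$ be the time of the last refresh of node $i$. No arc of $\arcs_i$ has fired since then, and $\tau-\tau'\le\omega_i^{-2}$. Note that $1-(\tau'/\tau)^2\le2(\tau-\tau')/\tau$. By~\eqref{eq:flow} and the Lipschitz property of the local minimizer,
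\[
\|y^{(i)}(\lambda(\tau))-\hat y^{(i)}\|\le\sum_{e\in\arcs_i}\|\lambda_e(\tau)-\lambda_e(\tau')\|\le\frac{2\omega_i^{-2}}\tau\,\beta\omega_i^3=\frac{2\beta\omega_i}\tau.
\]
Hence, for $e=(i,j)$,
\begin{equation}\label{eq:stale}
\frac\tau\beta\|g_e-(A\hat y)_e\|\le2\omega_i+2\omega_j.
\end{equation}
By~\eqref{eq:rate}, $r_e\ge8u_e\tau\|g_e\|/\beta$. Thus the jump $d=s_e^+-s_e$ satisfies $\|d\|\le1/(4u_e)$.

Since $1-\|s_e\|\ge1/(2u_e)$, the segment from $s_e$ to $s_e^+$ lies in the open unit ball. On this segment $1-\|s\|^2\ge1/u_e-2\|d\|\ge1/(2u_e)$. In particular, $u_e$ at most doubles at a firing. With $u=(1-\|s\|^2)^{-1}$, the Hessian
\[
\nabla^2\varphi(s)=4u^3I+24u^4ss^\top
\]
has largest eigenvalue $24u^4-20u^3$, which is at most $384u_e^4$ on the segment. Therefore
\begin{equation}\label{eq:taylor}
\beta^2\big(\varphi(s_e^+)-\varphi(s_e)\big)\le\beta\ip{v_e}{d}+192\beta^2u_e^4\|d\|^2.
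\end{equation}

(ii) Refreshes do not change $V$. By concavity $\gap(\lambda)\le\ip{g}{\lambda^\star-\lambda}$. Along the flow, therefore,
\[
\dot V=2\tau\gap(\lambda)-2\tau\ip{g}{v-\lambda}\le2\tau\ip{g}{\lambda^\star-v}.
\]
Let $V_e^+$ be the value of $V$ after a firing of $e$. If a vector $d'$ is supported on one arc, then $\|A^\top d'\|^2=2\|d'\|^2$. By~\eqref{eq:smooth}, the firing thus raises $q$ by at least $\|g_e\|^2/4$. Using~\eqref{eq:taylor} and $u_e^2=\varphi(s_e)$,
\[
r_e(V_e^+-V)\le2\tau\ip{g_e}{v_e-\lambda_e^\star}+\tau^2\|g_e\|^2\Big(\frac{768u_e^4}{r_e}-\frac{r_e}4\Big).
\]
The last term is nonpositive, because $r_e\ge56u_e^2$ and $56^2\ge4\cdot768$. Hence
\begin{equation}\label{eq:drift}
\dot V+\sum_er_e(V_e^+-V)\le0.
\end{equation}

(iii) In this part and the next, implied constants depend only on $\Delta$. With $\tau'$ as in (i), we have $\tau\le\tau'+1\le2\tau'$. By~\eqref{eq:flow} and $\|v_e\|\le4\beta u_e^3$,
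\[
\omega_i^3\le1+\frac4\beta\sum_{e\in\arcs_i}\|v_e-\lambda_e(\tau)\|\le1+\sum_{e\in\arcs_i}\Big(16u_e^3+\frac{4\|\lambda_e\|}\beta\Big).
\]
The map $x\mapsto x^{2/3}$ is subadditive and bounded by $1+x$, so
\[
\omega_i^2\le1+\sum_{e\in\arcs_i}\Big(7u_e^2+1+\frac{4\|\lambda_e\|}\beta\Big).
\]
By~\eqref{eq:l1} and $\tau^2\ge\beta^2/F$, we have $\sum_e\|\lambda_e\|/\beta\le n+\tau^2\gap(\lambda)/\beta^2$. Also $n\le|\arcs|\le\sum_eu_e^2$. It follows that $\sum_i\omega_i^2=O(V/\beta^2)$.

Next, \eqref{eq:rate} and~\eqref{eq:stale} give
\[
r_e=O\big(u_e^2+\tau^2\|g_e\|^2/\beta^2+\omega_i^2+\omega_j^2\big).
\]
Since $\|g\|^2\le2L\gap(\lambda)$, we conclude that along every trajectory
\begin{equation}\label{eq:work}
\sum_er_e+\sum_i\omega_i^2=O(V/\beta^2).
\end{equation}

(iv) Let $T_k$ be the time of the $k$-th firing in the network. On $[\tau_0,\tau\wedge T_k]$ we have $u_e\le2^k$ and $\|\lambda_e\|\le4\beta8^k+k$. Thus $V$, the $\omega_i$ and the intensities are bounded there. The compensation formula for point processes and~\eqref{eq:drift} give $\E V(\tau\wedge T_k)\le V(\tau_0)$.

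By~\eqref{eq:work}, the expected number of firings up to $\tau\wedge T_k$ is
\[
\E\int_{\tau_0}^{\tau\wedge T_k}\sum_er_e=O(n\tau),
\]
uniformly in $k$. Hence $T_k\to\infty$ almost surely. Fatou's lemma yields $\E V(\tau)\le V(\tau_0)$, which proves the bound on the gap.

Each firing causes four local minimizations. Each deadline reached by node $i$ causes one, and ends an interval over which $\omega_i^2$ integrates to $1$. By~\eqref{eq:work}, the expected number of deadlines reached is also $O(n\tau)$. Initialization and output add $2n\le2n\tau$ minimizations. The last statement follows from~\eqref{eq:errors}.
\end{proof}

\begin{remark}[Comparison with coordinate methods]
With uniform sampling, the bounds of~\cite{nesterov,allenzhu,even} give a cost of order $\|\lambda^\star\|/\sqrt{n\eps}$. On $\GG=\TT_\ell$, inequalities~\eqref{eq:dual-lb} and~\eqref{eq:size} imply $\|\lambda^\star\|=\Omega(n^{1/p})$. These bounds therefore grow at least as $n^{1/2-\gamma}$. The greedy rule gains $\max_e\|g_e\|^2/4$ per step, and~\eqref{eq:l1} gives $\gap(\lambda)\le3n\beta\max_e\|g_e\|$ along its iterates. This yields the cost $O(\beta^2/\eps)$, against $O(\beta/\sqrt\eps)$ in Theorem~\ref{thm:st}.
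\end{remark}

\begin{remark}
Theorem~\ref{thm:st} bounds the total computation, and also the total communication, since each minimization causes at most $\Delta$ messages. It does not bound the wall-clock time on processors of limited speed, because a few nodes may wake up much more often than the average.
\end{remark}

\subsection{A Lower Bound for All Algorithms}

We now allow any randomized algorithm that knows the network, the parameters and the state dimensions, and learns about the $f_i$ and $X_i$ only through local minimizations. It may be centralized, and it may choose each node and each function $h$ using all previous answers.

\begin{theorem}\label{thm:all}
There is $c=c(\Delta)>0$ with the following property. Let $\GG$ be any network and let $0<\eps\le10^{-4}\Delta^{-3}$. If an algorithm is $\eps$-accurate and has cost at most $t$ on every admissible problem on $\GG$, then
\[
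t\ge c\,\frac F{\delta\sqrt\eps}.
\]
It suffices to consider state dimensions that are polynomial in $F/(\delta\eps)$ and independent of $n$.
\end{theorem}

\begin{proof}
We (i) place an independent random chain of constraints on each edge of a matching, (ii) identify the solution, (iii) show that a local minimization reveals at most two links of a chain, and (iv) sum over the matching. Set
\[
G=\frac F4,\qquad\zeta=8\sqrt{\Delta\eps},\qquad T=\Big\lfloor\frac G{12LK\zeta}\Big\rfloor,\qquad N=4T,\qquad\eta=\frac\zeta{N^{3/2}}.
\]
Since $\zeta\le1/(12\Delta)$, $G\ge L$ and $K\le\Delta$, we have $T\ge1$. Let $m=N+\lceil16(T+1)N/\eta^2\rceil$.

(i) Take a maximal matching of $\GG$. Every unmatched node has a matched neighbor, so the matching has at least $n/(2\Delta)$ edges. In each matched pair $(i,j)$, node $i$ has a state in $Y_i=\mathbb B(0,\frac{1+\delta}2)\subset\real^m$, and we write $z_i=x_i$. Every other node $k$ of the network, including $j$, has a state in $Y_k=[-1,1]$, and we write $z_k=1-x_k$.

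The cost of any node $k$ is $\frac12\sum_{l\in\cn_k}\|z_l\|^2$. The second node $j$ of each pair has the additional term $Gz_j$. These costs vary by at most $2L+2G\le F$.

Independently for each pair, draw a uniformly random orthonormal family $w_1,\dots,w_N$ in $\real^m$. For $\xi\in\real^m$, put $\xi_0=2N\eta$ and $\xi_k=\ip{w_k}{\xi}$, and define
\[
\psi_k(\xi)=\xi_{k-1}-\xi_k-\eta\quad(1\le k\le N),\qquad\xi^\star=\sum_{k=1}^N(2N-k)\eta\,w_k.
\]
Then $\psi_k(\xi^\star)=0$ for all $k$, and $\|\xi^\star\|\le2\zeta\le(1-\delta)/2$. The constraint set of a node is the product of the sets $Y_l$ over its closed neighborhood. The nodes $i$ and $j$ of a pair have, respectively, the additional convex constraints
\begin{equation}\label{eq:cones}
\Big(\sum_{k\text{ odd}}[\psi_k(x_i)]_+^2\Big)^{1/2}\le Kz_j,\qquad\Big(\sum_{k\text{ even}}[\psi_k(x_i)]_+^2\Big)^{1/2}\le Kz_j,
\end{equation}
where $[\cdot]_+$ is the positive part.

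Take $\bar x_i=\xi^\star$ for the first node of each pair, and $\bar x_k=0$ for all other nodes. Then $\mathbb B(\xi^\star,\delta)\subseteq Y_i\subseteq\mathbb B(\xi^\star,1)$. If $\|x_i-\xi^\star\|\le\delta$ and $|x_j|\le\delta$, the left-hand sides in~\eqref{eq:cones} are at most $\sqrt2\,\delta$, while $Kz_j\ge2\delta$. The problem is therefore admissible.

(ii) The problem decouples over the pairs and the unmatched nodes. With $\xi=x_i$, the objective of a pair is at least $\frac{d_i+1}2\|\xi\|^2+Gz_j$, with equality when $z_j=0$. Let $\nu_k=(d_i+1)\sum_{l=k}^N\xi_l^\star\ge0$. Then $\|\nu\|\le2LN^{5/2}\eta=2LN\zeta$. For a feasible point, \eqref{eq:cones} gives
\[
\sum_k\nu_k\psi_k(\xi)\le\sqrt2\,K\|\nu\|z_j\le12LKT\zeta\,z_j\le Gz_j.
\]
The objective is thus at least $\frac{d_i+1}2\|\xi\|^2+\sum_k\nu_k\psi_k(\xi)$. The gradient of this convex function vanishes at $\xi^\star$, where its value is $\frac{d_i+1}2\|\xi^\star\|^2$. The feasible point $\xi=\xi^\star$, $z_j=0$ attains this value. Hence $x_i^\star=\xi^\star$.

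(iii) Fix a pair $(i,j)$. Condition on the randomness of the algorithm and on the families of all other pairs. Only the calls to $i$ and $j$ depend on $w_1,\dots,w_N$. We may assume $\|\hat x_i\|\le1$, since projecting onto the unit ball does not increase the error.

Consider a simulated run in which the $l$-th call to the pair is answered after deleting from~\eqref{eq:cones} all terms with $k>2l$. If a $(T+1)$-th call to the pair is attempted, the simulation stops with output $\hat x_i=0$. By induction, the history before the $l$-th call depends only on $w_1,\dots,w_{2l-2}$. Indeed, there are two cases.
\begin{itemize}
\item If the call goes to $i$, its answer depends only on $w_1,\dots,w_{2l-1}$. The deleted terms involve only vectors $w_k$ with $k\ge2l$.
\item If the call goes to $j$, its answer depends only on $w_1,\dots,w_{2l}$. The deleted terms involve only vectors $w_k$ with $k\ge2l+1$.
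\end{itemize}
In each case we call the vectors in the latter range \emph{unseen}. The simulated output depends only on $w_1,\dots,w_{2T}$, and for it the vectors with $k>2T$ are unseen.

Let $\xi$ be the $x_i$-block of a simulated answer or of the simulated output, so that $\|\xi\|\le1$. Given the seen vectors, an unseen $w_k$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. By Chebyshev's inequality,
\[
\Pr\big(|\ip{w_k}{\xi}|>\eta/2\big)\le\frac4{\eta^2(m-N)}.
\]
There are at most $(T+1)N$ such events. By the choice of $m$, none occurs with probability at least $3/4$.

Suppose that none occurs. At each simulated answer, every deleted term of the called node has $\psi_k(\xi)\le0$. The answer is then feasible for the true local problem. Since it minimizes over a larger set, it is the true answer. Hence the true run either makes more than $T$ calls to the pair, or has the simulated output. In the latter case
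\[
\|\hat x_i-x_i^\star\|^2\ge\sum_{k>2T}(N\eta-\eta/2)^2\ge N^3\eta^2/8=\zeta^2/8.
\]

(iv) Let $Q_{ij}$ be the number of calls to the pair in the true run. By (iii) and Markov's inequality,
\[
\frac{\E Q_{ij}}T+\frac{8\,\E\|\hat x_i-x_i^\star\|^2}{\zeta^2}\ge\frac34.
\]
Summing over the matching and dividing by $n$ gives $t/T+8\eps/\zeta^2\ge3/(8\Delta)$. Since $8\eps/\zeta^2=1/(8\Delta)$, we get $t\ge T/(4\Delta)$. Finally, $T\ge G/(24LK\zeta)$ and $K\le\Delta\delta$, which proves the theorem.
\end{proof}

\section{Conclusions}

We have determined the per-node cost of strongly convex partitioned optimization on bounded-degree networks with a uniform Slater margin $\delta<1-2/\Delta$. With bounded step-sizes and data-independent timers, the best worst-case cost of the dual update of~\cite{ncs} is $\Theta(\eps^{-\kappa})$, where $\kappa$ grows like $\ln(\Delta-1)/\delta$. Among all algorithms based on local minimizations, the optimal dimension-free cost for small $\eps$ is $\Theta(F/(\delta\sqrt\eps))$ on every network. Self-triggered dual decomposition attains it without a coordinator. We have not determined the optimal cost for a fixed state dimension, nor whether the same cost can be reached without access to the elapsed time.

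\end{document}
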